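\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Man}{\mathcal{M}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ball}{\overline B}
\newcommand{\xs}{x^\star}
\newcommand{\Fh}{\mathcal{F}^{\mathrm h}_{p}}
\newcommand{\Fg}{\mathcal{F}^{\mathrm g}_{p}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
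\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Higher-Order Smoothness without Higher-Order Oracles:\\
Fourth-Root Gradient Complexity under Horospherical Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a Lipschitz \(p\)-th derivative (\(p\ge2\)) helps a convex
optimization method that sees only values and gradients. In Euclidean space it
does not, because quadratics are already the hardest instances. We show that it
does for horospherically (\(h\)-)convex objectives on every Hadamard manifold
with sectional curvature at most \(-\kappa^2<0\).

Write \(K_p=L_p/(\mu\kappa^{p-1})\) for the \(p\)-th-order condition parameter
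at the curvature scale. Curvature alone bounds the ordinary condition number by
\(O_p(K_p)\), which suggests Nesterov's rate \(K_p^{1/2}\log(1/\eps)\). On
hyperbolic space and at high accuracy, this rate is optimal for strongly
geodesically convex objectives for every \(p\), and for strongly \(h\)-convex
objectives when \(p=2\). For strongly \(h\)-convex objectives and every
\(p\ge3\), the optimal rate is instead \(\Theta_p(K_p^{1/4}\log(1/\eps))\). The
upper bound needs no lower curvature bound, and the lower bounds hold for
randomized methods. Without strong convexity, the same method uses
\(\widetilde O(\eps^{-1/5})\) gradients, which is the optimal Euclidean rate for
\emph{third}-order methods. The source of the speedup is a Hessian inequality
with no Euclidean counterpart. It implies that the Hessian of a \(C^{3,1}\)
\(h\)-convex function at a minimizer is either zero or positive definite.
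\end{abstract}

\section{Introduction}
\label{sec:intro}

Higher-order complexity theory usually makes two assumptions together: the
\(p\)-th derivative of the objective is \(L_p\)-Lipschitz, and the method can
evaluate it \citep{Arjevani2019,KornowskiShamir2020}. In Euclidean convex
optimization, the first assumption is of no use to a gradient method. A quadratic
has \(L_p=0\) for every \(p\ge2\), and quadratics realize the first-order lower
bounds \citep{NemirovskiYudin1983,Derezinski2026}. Thus \(L_p\) alone gives no
dimension-free gradient complexity. If the gradient is also \(L_1\)-Lipschitz, no
amount of further smoothness improves the rate \(\sqrt{L_1/\mu}\log(1/\eps)\).

\citet{Han2026} recently developed the \(p\)-th-order theory on Hadamard
manifolds for strongly geodesically convex (\(g\)-convex) and strongly
horospherically convex (\(h\)-convex) objectives. The bounds there are stated in
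terms of \(Q_p=L_pR^{p-1}/\mu\), where \(R\) bounds the initial distance to the
minimizer. The two classes place no explicit condition on lower-order
derivatives, and the methods use all derivatives through order \(p\). In this
paper, we keep the classes and take away the oracle. \emph{How many gradients
does it take to minimize a function in these classes?}

The answer depends on both the notion of convexity and the order \(p\). The
following informal calculation shows why. In curvature at most \(-\kappa^2\), the
Hessian of an \(h\)-convex function is at least \(\kappa\norm{\grad f}\) in the
directions orthogonal to the gradient. Move a signed distance \(t\) from the
minimizer along the top eigenvector of the Hessian. The gradient norm is about
\(\lambda_{\max}\abs t\), which has a corner at \(t=0\). The second derivative
in the bottom eigendirection must stay above \(\kappa\) times this corner. If
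\(f\) is only \(C^{2,1}\), it can have a corner of its own. If \(f\) is
\(C^{3,1}\), it cannot, and we expect
\[
 \lambda_{\min}+\tfrac12L_3t^2\gtrsim\kappa\lambda_{\max}\abs t,
 \qquad\text{hence}\qquad
 \kappa^2\lambda_{\max}^2\lesssim L_3\lambda_{\min}.
\]
The worst-conditioned quadratics are therefore not local models of highly smooth
\(h\)-convex functions.

\paragraph{Main Results.}
Assume \(\Sec_\Man\le-\kappa^2\) and \(\kappa R\ge1\), and put
\(K_p=Q_p/(\kappa R)^{p-1}\). We first show that \(L_p\) controls every
lower-order derivative (Proposition~\ref{prop:rigid}). In particular
\(L_1/\mu=O_p(K_p)\), and this order is attained. For \(h\)-convex objectives
with \(p\ge3\), we then prove the inequality above in a form that is valid on
sublevel sets (Theorem~\ref{thm:hessian}). It yields a first-order method with
complexity \(O_p(K_p^{1/4}\log(1/\eps))\), and \(\widetilde O_p(\eps^{-1/5})\)
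when \(\mu=0\) (Theorem~\ref{thm:upper}). Near the minimizer, steepest descent
with no momentum already has the square-root rate (Corollary~\ref{cor:sd}).

We prove a matching lower bound for randomized methods on hyperbolic space
(Theorem~\ref{thm:lower}). The optimal exponent of \(K_p\) is \(1/2\) at
\(p=2\), falls to \(1/4\) at \(p=3\), and stays there for all larger \(p\). For
strongly \(g\)-convex objectives it is \(1/2\) for every \(p\)
(Theorem~\ref{thm:g}). The two notions of convexity are thus polynomially
separated even when \(\kappa R\) is a constant.

\paragraph{Relation to prior work.}
The closest results are those of \citet{CriscitielloKim2025} and
\citet{Han2026}. The former give first-order methods for smooth \(h\)-convex
objectives with the Euclidean rates \(\sqrt{L_1/\mu}\log(1/\eps)\) and
\(\eps^{-1/2}\). To our knowledge these are the best published dimension-free
exponents for gradient methods, however smooth the objective. Our method is built
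from their Busemann form of Nesterov acceleration and their horoball
localization. \citet{Han2026} obtains \(\widetilde O_p(K_p^{2/(3p+1)})\) on
hyperbolic space with the full \(p\)-th-order oracle. In both works, curvature
helps by reducing \(R\) to \(O(1/\kappa)\). The gain here comes after that
reduction, from a restriction on the Hessians that can occur. Our lower bounds
embed a random linear system in a globally convex objective and then use the
hidden-matrix technique of \citet{Simchowitz2018}. Appendix~\ref{app:related}
discusses further related work.

\section{Problem formulation and oracle model}
\label{sec:problem}

This section fixes the geometry, recalls the two function classes, and specifies
the oracle.

\subsection{Hadamard geometry and Busemann functions}

Let \(\Man\) be a Hadamard manifold of dimension \(n\ge2\) with
\(\Sec_\Man\le-\kappa^2<0\). No lower curvature bound is assumed. The space of
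constant curvature \(-\kappa^2\) is \(\Hyp^n_\kappa\), and \(\Hyp^n=\Hyp^n_1\).
We write \(\gamma_{x,y}(t)=\Exp_x(t\Log_xy)\), and tensor norms are operator
norms. The covariant derivative \(\nabla^pf\) is \emph{\(L_p\)-Lipschitz} on a
ball if, for any two of its points \(x,y\), the tensor \(\nabla^pf(y)\) is within
\(L_pd(x,y)\) of the parallel transport of \(\nabla^pf(x)\) along
\(\gamma_{x,y}\).

The Busemann function of a unit-speed ray \(\gamma\) is
\(b(x)=\lim_{t\to\infty}(d(x,\gamma(t))-t)\). It is convex and \(C^2\), its
gradient has unit norm, and its gradient lines are geodesics
\citep{HeintzeImHof1977}. If \(v=\grad f(y)\ne0\), we let \(b_y\) be the Busemann
function of \(t\mapsto\Exp_y(-tv/\norm v)\). Then \(b_y(y)=0\) and
\(\grad b_y(y)=v/\norm v\).

\subsection{The two optimization classes}

\begin{definition}[Horospherical convexity {\citep{CriscitielloKim2025}}]
A differentiable function \(f\) is \emph{\(h\)-convex} on a ball if, for all
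\(x,y\) in the ball and \(v=\grad f(y)\),
\begin{equation}
\label{eq:h}
 f(x)\ge f(y)+\norm v\,b_y(x),
\end{equation}
where the last term is zero if \(v=0\). For \(\mu>0\), it is
\emph{\(\mu\)-strongly \(h\)-convex} if
\begin{equation}
\label{eq:strong-h}
 f(x)\ge f(y)-\frac{\norm v^2}{2\mu}+\frac\mu2d\bigl(\Exp_y(-v/\mu),x\bigr)^2 .
\end{equation}
\end{definition}

Inequality \eqref{eq:h} implies \(g\)-convexity. Inequality \eqref{eq:strong-h}
implies \eqref{eq:h} and \(\mu\)-strong \(g\)-convexity, which for \(C^2\)
functions means \(\nabla^2f\succeq\mu\,\Id\)
\citep[Proposition~2]{CriscitielloKim2025}. We interpret \(0\)-strong
\(h\)-convexity as \eqref{eq:h}.

The following classes are those of \citet{Han2026}, except that we also allow
\(\mu=0\) in the first. Fix \(p\ge2\), \(L_p>0\), an initial point \(o\), and a
radius \(R\). In both classes the minimizer \(\xs\) satisfies \(d(o,\xs)\le R\).

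\paragraph{The \(h\)-convex class.}
A function in \(\Fh(\Man;\mu,L_p,R)\) is \(\mu\)-strongly \(h\)-convex and has
\(L_p\)-Lipschitz \(p\)-th derivative on the working ball
\(\Ball(\xs,\beta_pR)\). The inflation factor \(\beta_p\) is any fixed constant
with \(\beta_p\ge r_p+3\), where \(r_p\) is given by
Proposition~\ref{prop:rigid}.

\paragraph{The \(g\)-convex class.}
A function in \(\Fg(\Man;\mu,L_p,R)\) is \(\mu\)-strongly \(g\)-convex on
\(\Ball(o,2R)\), over which it is minimized. Its \(p\)-th derivative is
\(L_p\)-Lipschitz on the working ball \(\Ball(o,10R)\).

\subsection{Oracle and complexity conventions}

A \emph{first-order query} at \(x\) returns \((f(x),\grad f(x))\). The class
parameters are known to the method, and geometric operations are free. Our
methods query only inside the working ball. Our hard instances are defined on the
whole space and may be queried anywhere. We write \(\delta(x)=f(x)-f(\xs)\), and
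call \(x\) an \emph{\(\eps\)-solution} if \(\delta(x)\le\eps\). A randomized
method must return one with probability at least \(1/2\) on every instance. The
two dimensionless parameters are
\begin{equation}
\label{eq:KE}
 K_p=\frac{L_p}{\mu\kappa^{p-1}}=\frac{Q_p}{(\kappa R)^{p-1}},
 \qquad
 E_p=\frac{L_p}{\kappa^{p+1}\eps},
\end{equation}
with \(K_p=\infty\) if \(\mu=0\). Multiplying the metric by \(\kappa^2\) replaces
\((\kappa,R,\mu,L_p)\) by \((1,\kappa R,\mu/\kappa^2,L_p/\kappa^{p+1})\) and
preserves \eqref{eq:KE}. \emph{All proofs therefore take \(\kappa=1\).}

\paragraph{Notations.}
The positive constants \(c,C\) are absolute, and \(c_p,C_p\) depend only on
\(p\). They may change between occurrences. The notation \(\widetilde O\) hides
logarithmic factors.

\section{Main results}
\label{sec:results}

Table~\ref{tab:results} collects the bounds. They all start from the fact that,
in negative curvature, higher-order smoothness implies lower-order smoothness.
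Convexity plays no role in this fact.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\caption{Dimension-free query complexity. The lower bounds in this work hold on
\(\Hyp^n_\kappa\) for \(K_p\ge C_p\kappa R\), small \(\eps\), and large \(n\).
The third row omits a doubly logarithmic accuracy term.}
\label{tab:results}
\begin{tabular}{@{}lllll@{}}
\toprule
Class & Geometry & Oracle & Guarantee & Reference\\
\midrule
strongly convex, \(p\ge2\) & \(\R^n\) & order 1 & none &
 \citet{NemirovskiYudin1983}\\
strongly \(h\)-convex, \(p=1\) & Hadamard & order 1 &
 \(O(\sqrt{L_1/\mu}\log(1/\eps))\) & \citet{CriscitielloKim2025}\\
strongly \(h\)-convex, \(p\ge2\) & \(\Hyp^n_\kappa\) & order \(p\) &
 \(\widetilde O_p(K_p^{2/(3p+1)})\) & \citet{Han2026}\\
\midrule
\multicolumn{5}{@{}l}{\textbf{\textit{This work}}}\\
strongly \(h\)-convex, \(p=2\) & \(\Sec\le-\kappa^2\) & order 1 &
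 \(\Theta(K_2^{1/2}\log E_2)\) & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
strongly \(h\)-convex, \(p\ge3\) & \(\Sec\le-\kappa^2\) & order 1 &
 \(\Theta_p(K_p^{1/4}\log E_p)\) & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\(h\)-convex, \(p\ge3\) & \(\Sec\le-\kappa^2\) & order 1 &
 \(\widetilde O_p(E_p^{1/5})\) & Theorem~\ref{thm:upper}\\
strongly \(g\)-convex, \(p\ge2\) & \(\Hyp^n_\kappa\) & order 1 &
 \(\Theta_p(K_p^{1/2}\log E_p)\) & Theorem~\ref{thm:g}\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Control of lower-order derivatives]
\label{prop:rigid}
Fix \(p\ge2\). There are \(r_p,C_p\ge1\), depending only on \(p\), such that if
\(\nabla^pf\) is \(L_p\)-Lipschitz on \(\Ball(x,r_p/\kappa)\), then
\[
 \norm{\nabla^jf(x)}\le C_pL_p\kappa^{j-p-1},\qquad 1\le j\le p.
\]
\end{proposition}

Suppose that \(\kappa R\ge1\) and \(f\in\Fh\). The case \(j=2\) bounds the
ordinary condition number on \(\Ball(\xs,3R)\) by \(C_pK_p\). The case \(j=1\),
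at distance \(R\) from \(\xs\), gives \(\mu R\le C_pL_p\kappa^{-p}\). So the
class is empty unless
\begin{equation}
\label{eq:nonempty}
 K_p\ge c_p\kappa R,\qquad\text{that is,}\qquad Q_p\ge c_p(\kappa R)^p .
\end{equation}

\subsection{Horospherically convex optimization}

The central estimate says that a large Hessian at one point forces the function
to vary in \emph{every} direction from that point.

\begin{theorem}[Hessian inequality]
\label{thm:hessian}
Let \(p\ge3\), \(\kappa R\ge1\), \(\mu\ge0\), and \(f\in\Fh(\Man;\mu,L_p,R)\).
For all \(x,y\in\Ball(\xs,1/\kappa)\),
\begin{equation}
\label{eq:key}
 \norm{\nabla^2f(x)}^2\,d(x,y)^2
 \le C_p\frac{L_p}{\kappa^{p-1}}\max\{\delta(x),\delta(y)\}.
\end{equation}
In particular, the extreme eigenvalues of \(\nabla^2f(\xs)\) satisfy
\(\lambda_{\max}^2\le C_pL_p\kappa^{1-p}\lambda_{\min}\).
\end{theorem}

Hence \(\nabla^2f(\xs)\) is zero or positive definite, and for \(\mu>0\) its
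condition number is \(O_p(K_p^{1/2})\). The next theorem turns \eqref{eq:key}
into a global guarantee.

\begin{theorem}[First-order \(h\)-convex upper bound]
\label{thm:upper}
Let \(p\ge3\), \(\kappa R\ge1\), and \(\mu\ge0\). A deterministic method finds an
\(\eps\)-solution of every \(f\in\Fh(\Man;\mu,L_p,R)\) with
\[
 O_p\Bigl(\bigl(1+\min\{K_p^{1/4},E_p^{1/5}\}\bigr)\log(2+E_p)
 +\log(1+\kappa R)\Bigr)
\]
first-order queries. For \(\mu>0\) this is \(O_p(K_p^{1/4}\log(2+E_p))\). For
\(p=2\) and \(\mu>0\), \(O(K_2^{1/2}\log(2+E_2))\) queries suffice.
\end{theorem}

The method solves no subproblems. It uses exponential and logarithm maps,
gradients of Busemann functions, and projection onto a ball, all of which are
explicit on hyperbolic space. One square root in \(K_p^{1/4}\) comes from
momentum. The other comes from the geometry, and is available without momentum.

\begin{corollary}[Steepest descent]
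\label{cor:sd}
In the setting of Theorem~\ref{thm:hessian}, let \(\mu>0\) and let \(x\) be a
point of the working ball with \(\delta(x)\le\mu/(8\kappa^2)\). A gradient step
with exact line search in that ball gives a point \(x^+\) with
\(\delta(x^+)\le(1-c_pK_p^{-1/2})\,\delta(x)\).
\end{corollary}

The strongly convex rates in Theorem~\ref{thm:upper} are optimal up to constants.

\begin{theorem}[Hyperbolic \(h\)-convex lower bound]
\label{thm:lower}
Let \(p\ge2\), \(\mu>0\), \(\kappa R\ge1\), \(K_p\ge C_p\kappa R\), and
\(E_p\ge K_p^6\). For all sufficiently large \(n\), every randomized first-order
method for \(\Fh(\Hyp^n_\kappa;\mu,L_p,R)\) needs
\[
 \Omega(K_2^{1/2}\log E_2)\ \text{ queries if }p=2,
 \qquad
 \Omega_p(K_p^{1/4}\log E_p)\ \text{ queries if }p\ge3 .
\]
\end{theorem}

By \eqref{eq:nonempty}, the assumption \(K_p\ge C_p\kappa R\) is necessary up to
the value of the constant.

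\subsection{Geodesically convex optimization}

Proposition~\ref{prop:rigid} also makes the gradient complexity of the
\(g\)-convex class independent of the dimension. There is no second square root.

\begin{theorem}[First-order \(g\)-convex bounds]
\label{thm:g}
Let \(p\ge2\) and \(\mu>0\), and consider \(\Fg(\Hyp^n_\kappa;\mu,L_p,R)\).
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{thm:lower}, every randomized
first-order method needs \(\Omega_p(K_p^{1/2}\log E_p)\) queries.
\item[(b)] If \(\kappa R\ge r_p\), a deterministic first-order method uses
\(O_p(K_p^{1/2}\log(2+E_p)+K_p^2\log(2+K_p))\) queries.
\end{enumerate}
\end{theorem}

Part (b) shows that the coefficient of \(\log(1/\eps)\) in part (a) has the right
order. We have not optimized its additive term.

\section{Horospherically convex optimization}
\label{sec:upper}

\subsection{Control of lower-order derivatives}

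\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Write \(r=r_p\), to be chosen below. For \(1\le j\le p\), let
\(a_j=\norm{\nabla^jf(x)}\) and let \(M_j(s)\) be the supremum of
\(\norm{\nabla^jf}\) on the open ball \(B(x,s)\). Put \(a_{p+1}=M_{p+1}=L_p\) and
\(P=\sum_{j=1}^{p+1}a_jr^{j-1}\).

Let \(e_1,\dots,e_j\) be parallel unit fields along a unit-speed geodesic
\(\sigma\) in the ball, and let \(\varphi=\nabla^jf[e_1,\dots,e_j]\). Then
\(\varphi^{(i)}=\nabla^{j+i}f[\sigma',\dots,\sigma',e_1,\dots,e_j]\), and
\(\varphi^{(p-j)}\) is \(L_p\)-Lipschitz. Taylor's formula along geodesics from
\(x\) gives \(r^{j-1}M_j(r)\le P\).

The Ricci identity states that
\[
 \abs{\nabla^3f[a,b,c]-\nabla^3f[b,a,c]}
 =\abs{\inner{\operatorname{Riem}(a,b)\grad f}{c}} .
\]
Take \(b=\grad f/\norm{\grad f}\), and let \(a=c\) be a unit vector orthogonal to
\(b\). Since \(\Sec\le-1\), we get \(\norm{\grad f}\le2\norm{\nabla^3f}\). When
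\(p=2\), the Hessian is locally Lipschitz, so the identity holds almost
everywhere with \(\norm{\nabla^3f}\le L_2\). This suffices because the gradient
is continuous. In all cases,
\begin{equation}
\label{eq:ricci}
 M_1(r)\le2M_3(r)\le2P/r^2 .
\end{equation}

Next put \(t=r/p\) and let \(1\le j\le p-1\). On \([0,t]\), the function
\(\varphi\) is within \(L_pt^{p+1-j}\) of its Taylor polynomial of degree
\(p-j\). Markov's inequality for polynomials gives
\(t\abs{\varphi'(0)}\le2p^2(\sup_{[0,t]}\abs\varphi+L_pt^{p+1-j})\). Hence
\[
 t^jM_{j+1}(r-jt)\le2p^2\bigl(t^{j-1}M_j(r-(j-1)t)+L_pt^p\bigr).
\]
Induction on \(j\) gives \(P\le C'(M_1(r)+L_pr^p)\), where \(C'\ge1\) depends on
\(p\) but not on \(r\). Choose \(r^2=4C'\). Then \eqref{eq:ricci} yields
\(P\le2C'L_pr^p\), which bounds every \(a_j\).
\end{proof}

\paragraph{Normalization.}
Let \(f\in\Fh\) with \(R\ge1\). Proposition~\ref{prop:rigid} applies at every
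point of \(\Ball(\xs,3R)\). Divide \(f\), \(\mu\), and \(\eps\) by \(C_pL_p\). On
that ball we then have
\begin{equation}
\label{eq:normal}
 0\preceq\nabla^2f\preceq\Id,
 \qquad
 \nabla^3f\text{ is \(1\)-Lipschitz if }p\ge3,
\end{equation}
and the new parameters are \(\mu=1/(C_pK_p)\le1\) and \(\eps=1/(C_pE_p)\). We use
this normalization for the rest of the section, and write
\(\Lambda(x)=\norm{\nabla^2f(x)}\).

\subsection{The Hessian inequality}

We begin with the consequences of comparison geometry that we need.

\begin{lemma}[Comparison]
\label{lem:comparison}
Let \(w=\cosh d(\cdot,z)\) for a point \(z\), or \(w=\exp(b)\) for a Busemann
function \(b\). Along a unit-speed geodesic \(\gamma:[0,D]\to\Man\),
\begin{equation}
\label{eq:comparison}
 w(\gamma(s))\le\frac{\sinh(D-s)\,w(\gamma(0))+\sinh(s)\,w(\gamma(D))}{\sinh D}.
\end{equation}
If \(y\) is interior to the working ball, \(v=\grad f(y)\ne0\), and \(e\) is a
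unit vector, then
\begin{equation}
\label{eq:transverse}
 \nabla^2f(y)[e,e]\ge\frac{\norm v^2-\inner ve^2}{\norm v}.
\end{equation}
\end{lemma}

\begin{proof}
For \(w=\cosh d(\cdot,z)\), Hessian comparison gives
\((w\circ\gamma)''\ge w\circ\gamma\), and \eqref{eq:comparison} follows from the
maximum principle. If \(b\) is the Busemann function of a ray \(\sigma\), then
\(\exp(b)=\lim_{t\to\infty}\cosh d(\cdot,\sigma(t))/\sinh t\), so the inequality
passes to \(\exp(b)\). Taking \(s=D/2\) and \(D\to0\) gives
\(\nabla^2b[e,e]\ge1-\inner{\grad b}{e}^2\). By \eqref{eq:h}, the function
\(f-\norm v\,b_y\) has a minimum at \(y\), which proves \eqref{eq:transverse}.
\end{proof}

For the rest of this subsection, \(p\ge3\). The next lemma is the classical
inequality of \citet{Glaeser1963}, applied to the Hessian.

\begin{lemma}[Stability of the Hessian]
\label{lem:glaeser}
Let \(e\) be a parallel unit field along a unit-speed geodesic in
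\(\Ball(\xs,2)\), and put \(h=\nabla^2f[e,e]\). Then \(\sqrt h\) is
\(1\)-Lipschitz. Consequently \(\sqrt\Lambda\) is \(1\)-Lipschitz on
\(\Ball(\xs,2)\).
\end{lemma}

\begin{proof}
Consider a point where \(h>0\), and put \(s=\sqrt h\le1\). The geodesic extends
by \(s\) in both directions inside \(\Ball(\xs,3)\), where \(h\) is nonnegative
and \(h'\) is \(1\)-Lipschitz. Thus \(0\le h-s\abs{h'}+s^2/2\), so
\(\abs{h'}\le\frac32\sqrt h\) and \(\abs{(\sqrt h)'}\le1\). Maximizing over \(e\)
gives the second claim.
\end{proof}

We can now make the corner argument of Section~\ref{sec:intro} rigorous, at an
arbitrary point.

\begin{lemma}[Pointwise inequality]
\label{lem:pointwise}
Put \(c_1=1/(2\cdot104^2)\). For \(x\in\Ball(\xs,1)\) and every unit vector
\(e\in T_x\Man\),
\[
 \nabla^2f(x)[e,e]+\abs{\inner{\grad f(x)}{e}}\ge c_1\Lambda(x)^2 .
\]
\end{lemma}

\begin{proof}
Write \(\Lambda=\Lambda(x)\le1\) and \(t=\Lambda/104\le\sqrt\Lambda/8\). We may
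assume that \(\Lambda>0\), \(\nabla^2f(x)[e,e]<\Lambda/2\), and
\(\abs{\inner{\grad f(x)}{e}}\le\Lambda t\), since otherwise the claim is
immediate. On the plane spanned by \(e\) and a top eigenvector, the Hessian has
trace at least \(\Lambda\). So there is a unit vector \(u\perp e\) with
\(\nabla^2f(x)[u,u]\ge\Lambda/2\). Choose its sign so that
\(\inner{\grad f(x)}{u}\ge0\).

Let \(\sigma(s)=\Exp_x(su)\), transport \(e\) along \(\sigma\), and put
\(h(s)=\nabla^2f(\sigma(s))[e,e]\). For \(\abs s\le t\),
Lemma~\ref{lem:glaeser} gives \(\nabla^2f[\sigma',\sigma']\ge\Lambda/4\) and
\(\Lambda(\sigma(s))\le2\Lambda\). Integrating, we find that
\(v=\grad f(\sigma(t))\) satisfies
\[
 \inner{v}{\sigma'}\ge\Lambda t/4,\qquad\abs{\inner ve}\le3\Lambda t .
\]
Let \(a\) be the norm of the component of \(v\) orthogonal to \(e\). Since
\(\sigma'\perp e\), we have \(a\ge\Lambda t/4\) and \(\norm v\le13a\). By
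\eqref{eq:transverse},
\[
 h(t)\ge a^2/\norm v\ge\Lambda t/52=2t^2 .
\]
Finally \(h(-t)\ge0\) and \(h'\) is \(1\)-Lipschitz, so
\(2h(0)\ge h(t)+h(-t)-t^2\ge t^2=2c_1\Lambda^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
Put \(\Lambda=\Lambda(x)\), \(D=d(x,y)\le2\), and
\(\Delta=\max\{\delta(x),\delta(y)\}\). We must show that
\(\Lambda^2D^2\le C\Delta\), and may assume \(\Lambda,D>0\). Let \(\gamma\) be
the unit-speed geodesic from \(x\) to \(y\).

\emph{Short segments: \(D\le\sqrt\Lambda\).}
The function \(\varphi=\delta\circ\gamma\) is convex on \([0,D]\) with values in
\([0,\Delta]\). Hence \(\abs{\varphi'}\le4\Delta/D\) on \([D/4,D/2]\). On this
interval \(\Lambda(\gamma(s))\ge\Lambda/4\) by Lemma~\ref{lem:glaeser}, so
Lemma~\ref{lem:pointwise} gives
\(\varphi''+\abs{\varphi'}\ge c_1\Lambda^2/16\). Integrating and using \(D\le1\),
\[
 c_1\Lambda^2D/64\le8\Delta/D+\Delta\le9\Delta/D .
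\]

\emph{Long segments: \(D>\sqrt\Lambda\).}
Put \(s=\sqrt\Lambda/4\le D/4\), \(m=\gamma(s)\), and \(a=sD/8\). We claim that
\(\delta\le\Delta\) on \(\Ball(m,a)\). Suppose that \(\delta(z)>\Delta\) at a
point \(z\) of this ball. Then \(\grad f(z)\ne0\), and \eqref{eq:h} gives
\(b_z(x)<0\) and \(b_z(y)<0\). By \eqref{eq:comparison},
\[
 b_z(m)<\log\frac{\sinh(D-s)+\sinh s}{\sinh D}
 =\log\frac{\cosh(D/2-s)}{\cosh(D/2)}
 \le-s\tanh(D/4)\le-a .
\]
This is impossible, because \(b_z\) is \(1\)-Lipschitz and \(b_z(z)=0\).

Now let \(\sigma\) be the unit-speed geodesic through \(m=\sigma(0)\) along a top
eigenvector of \(\nabla^2f(m)\). Since \(s+a\le\sqrt\Lambda/2\),
Lemma~\ref{lem:glaeser} gives \((f\circ\sigma)''\ge\Lambda/4\) on \([-a,a]\).
Therefore
\[
 \frac{\Lambda^2D^2}{4096}=\frac{\Lambda a^2}{4}
 \le\delta(\sigma(a))+\delta(\sigma(-a))-2\delta(m)\le2\Delta .
\]

This proves \eqref{eq:key}. For the eigenvalue bound, take \(x=\xs\) and let
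\(y\to\xs\) along a bottom eigenvector.
\end{proof}

\subsection{Acceleration on sublevel sets}
\label{sec:epoch}

Theorem~\ref{thm:hessian} bounds the Hessian only on sublevel sets, and in terms
of their unknown diameters. We thus need an accelerated method that keeps its
extrapolated points in a comparable sublevel set and finds its own step size. We
isolate the assumptions, since they are used again in Section~\ref{sec:g-upper}.

Let \(0<\rho\le1/4\), and suppose that a point \(\bar x\) with
\(d(\bar x,\xs)\le\rho\) is known. Put
\(Z=\Ball(\bar x,\rho)\subseteq W=\Ball(\xs,2\rho)\). For \(\Delta>0\), define
\[
 S_\Delta=\{x\in W:\delta(x)\le\Delta\},\qquad
 \Lambda_\Delta=\max_{S_\Delta}\Lambda,\qquad
 D_\Delta=\operatorname{diam}S_\Delta .
\]
This subsection uses only the following assumptions, where \(N\ge1\) is a known
integer.
\begin{enumerate}
\item[(A1)] On \(W\), the function \(f\) is \(C^2\), satisfies \eqref{eq:h}, and
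has \(\Lambda\le1\). The point \(\xs\) minimizes \(f\) on \(\Ball(\xs,6\rho)\).
\item[(A2)] \(\Lambda_{16\Delta}D_{16\Delta}^2\le N^2\Delta\) for every
\(\Delta\ge\eps\).
\end{enumerate}
A point with zero gradient is a minimizer, and our methods stop if they meet one.
Algorithm~\ref{alg:epoch} gives one epoch, with \(\Pi_Z\) the metric projection
onto \(Z\). Its momentum counter starts at \(N\) rather than at \(1\), which
keeps every extrapolation short.

\begin{algorithm}[ht]
\caption{First-order epoch for \(h\)-convex optimization}
\label{alg:epoch}
\begin{algorithmic}
\Require Start point \(x_0\in W\) and step parameter \(\ell>0\); write
\(t_k=N+k/2\)
\State \(z_0\gets x_0\)
\For{\(k=0,\dots,2N-1\)}
 \State \(y_k\gets\gamma_{x_k,z_k}(1/t_{k+1})\); query \(f(y_k)\) and
 \(v_k=\grad f(y_k)\)
 \State If \(\norm{v_k}>4\rho\ell\), \textbf{fail}
 \State \(y_k^+\gets\Exp_{y_k}(-v_k/\ell)\); query \(f(y_k^+)\)
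 \State If \(f(y_k^+)>f(y_k)-\norm{v_k}^2/(2\ell)\), \textbf{fail}
 \State \(x_{k+1}\gets\) whichever of \(x_k,y_k^+\) has the smaller value
 \State \(z_{k+1}\gets\Pi_Z\Exp_{z_k}\bigl(-\ell^{-1}t_{k+1}\norm{v_k}
 \grad b_{y_k}(z_k)\bigr)\)
\EndFor
\State \textbf{return} \(x_{2N}\) (success)
\end{algorithmic}
\end{algorithm}

Let \(b\) be a Busemann function, \(\eta\ge0\), and
\(z'=\Exp_z(-\eta\grad b(z))\). Then \(b(z')=b(z)-\eta\). Since \(b\) is
\(1\)-Lipschitz, \(z'\) minimizes the \(1\)-strongly convex function
\(\frac12d(\cdot,z)^2+\eta b\). Consequently,
\begin{equation}
\label{eq:prox}
 d(z',\xs)^2\le d(z,\xs)^2+2\eta\bigl(b(\xs)-b(z)\bigr)+\eta^2 .
\end{equation}
For \(y\in W\), \(v=\grad f(y)\), and \(s\ge0\), this and \eqref{eq:h} give
\begin{equation}
\label{eq:fejer}
 d(\Exp_y(-sv),\xs)^2\le d(y,\xs)^2-s\bigl(2\delta(y)-s\norm v^2\bigr).
\end{equation}

\begin{lemma}[Descent inside a sublevel set]
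\label{lem:descent}
Assume (A1). Let \(y\in S_\Delta\), \(v=\grad f(y)\), and \(\ell>0\) with
\(\ell\ge\Lambda_\Delta\). Then \(y^+=\Exp_y(-v/\ell)\) lies in \(S_\Delta\) and
\(f(y^+)\le f(y)-\norm v^2/(2\ell)\). In particular,
\(\norm v^2\le2\Lambda_\Delta\delta(y)\).
\end{lemma}

\begin{proof}
Assume \(v\ne0\), so that \(\delta(y)>0\). Put \(\sigma(s)=\Exp_y(-sv)\), and let
\(s_0\le1/\ell\) be maximal with \(\sigma([0,s_0])\subseteq S_\Delta\). On
\([0,s_0]\) we have \((f\circ\sigma)'(s)\le-(1-\ell s)\norm v^2\), and so
\[
 \delta(y)\ge f(y)-f(\sigma(s_0))\ge s_0(1-\ell s_0/2)\norm v^2 .
\]
If \(s_0<1/\ell\), then \((f\circ\sigma)'(s_0)<0\) and
\(2\delta(y)>s_0\norm v^2\). Slightly beyond \(s_0\) the value continues to
decrease, and \(\sigma\) stays in \(W\) by \eqref{eq:fejer}. This contradicts
maximality. Hence \(s_0=1/\ell\). The last claim follows by letting
\(\ell\downarrow\Lambda_\Delta\).
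\end{proof}

\begin{lemma}[One epoch]
\label{lem:epoch}
Assume (A1) and (A2). In Algorithm~\ref{alg:epoch}, all \(x_k,y_k,z_k\) lie in
\(W\), and all queries lie in \(\Ball(\xs,6\rho)\). Put \(\Delta=\delta(x_0)\).
\begin{enumerate}
\item[(a)] If the epoch succeeds, then
\(\delta(x_{2N})\le\min\{\Delta,\ \Delta/4+\ell\,d(x_0,\xs)^2/(8N^2)\}\).
\item[(b)] If \(\Delta\ge\eps\) and \(\ell\ge\Lambda_{16\Delta}\), then the epoch
succeeds.
\end{enumerate}
\end{lemma}

\begin{proof}
If \(x_k,z_k\in W\), then \(y_k\in W\). The first test ensures that
\(y_k^+\in\Ball(\xs,6\rho)\). If the second test is passed, then
\(2\delta(y_k)\ge\norm{v_k}^2/\ell\), so \(y_k^+\in W\) by \eqref{eq:fejer}. This
proves the containments by induction.

Define \(\Phi_k=t_k^2\delta(x_k)+\frac\ell2d(z_k,\xs)^2\). Consider an iteration
that passes both tests, and write \(t=t_{k+1}\) and \(b=b_{y_k}\). Convexity of
\(b\) and \(b(y_k)=0\) give \(-b(z_k)\le(t-1)b(x_k)\). The projection \(\Pi_Z\)
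is nonexpansive and fixes \(\xs\). By \eqref{eq:prox}, \eqref{eq:h}, and the
second test,
\begin{align*}
 \frac\ell2\bigl(d(z_{k+1},\xs)^2-d(z_k,\xs)^2\bigr)
 &\le t\norm{v_k}\bigl(b(\xs)+(t-1)b(x_k)\bigr)+\frac{t^2\norm{v_k}^2}{2\ell}\\
 &\le t(t-1)\delta(x_k)-t^2\delta(y_k)
 +t^2\bigl(\delta(y_k)-\delta(x_{k+1})\bigr).
\end{align*}
Since \(t(t-1)\le t_k^2\), we obtain \(\Phi_{k+1}\le\Phi_k\). Part (a) follows
from \(t_0=N\), \(t_{2N}=2N\), and the monotonicity of \(f(x_k)\).

For (b), write \(\bar\Lambda=\Lambda_{16\Delta}\) and \(\bar D=D_{16\Delta}\).
Suppose that iteration \(k\) is reached. Then \(x_k\in S_\Delta\), and
\(\Phi_k\le\Phi_0\) gives \(d(z_k,\xs)\le\bar D+N\sqrt{2\Delta/\ell}\). Hence
\[
 d(x_k,y_k)\le d(x_k,z_k)/N\le2\bar D/N+\sqrt{2\Delta/\ell}.
\]
By Lemma~\ref{lem:descent}, \(\sqrt\delta\) is \(\sqrt{\bar\Lambda/2}\)-Lipschitz
along geodesics in \(S_{16\Delta}\). If \(\delta\) reached \(16\Delta\) on the
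segment from \(x_k\) to \(y_k\), the first such point would give
\[
 4\sqrt\Delta\le\sqrt\Delta+\sqrt{\bar\Lambda/2}\;d(x_k,y_k)
 \le(2+\sqrt2)\sqrt\Delta,
\]
where we used (A2) and \(\ell\ge\bar\Lambda\). This is false, so
\(y_k\in S_{16\Delta}\). By Lemma~\ref{lem:descent}, the second test is passed
and \(y_k^+\in W\). The first test is passed because \(W\) has diameter
\(4\rho\).
\end{proof}

\begin{proposition}[Restarted method]
\label{prop:restart}
Under (A1) and (A2), an \(\eps\)-solution can be found with
\(O(N\log(2+1/\eps))\) first-order queries in \(\Ball(\xs,6\rho)\).
\end{proposition}

\begin{proof}
Start from \(\bar x\) with \(\ell=1\). After a successful epoch, move to its
output and halve \(\ell\). After a failed epoch, keep the start point and double
\(\ell\). The gap never increases, and initially it is at most \(1\). Put
\(J=1+\lceil\log_2(2+1/\eps)\rceil\). We count the epochs that start with a gap
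\(\Delta>\eps\).

An epoch with \(\ell=1\) succeeds by Lemma~\ref{lem:epoch}(b). Thus \(\ell\le1\)
throughout, and there are no more failures than successes. At most \(J\)
successes reduce the gap by half or more. Call the other successes \emph{idle}.
By Lemma~\ref{lem:epoch}(a), an idle epoch has
\(\ell\,d(x_0,\xs)^2>2N^2\Delta\). This implies \(\ell>\eps\) and, by (A2),
\(\ell/2>\Lambda_{16\Delta}\). Since \(\Lambda_{16\Delta}\) can only decrease as
the gap decreases, every later epoch with parameter \(\ell/2\) succeeds. The
parameter therefore never returns to \(\ell\). So the idle epochs use distinct
powers of two in \((\eps,1]\), and there are at most \(J\) of them.

Hence \(4J\) epochs suffice, and each makes at most \(4N\) queries.
\end{proof}

\subsection{Localization and proof of the upper bound}

It remains to find \(\bar x\). We use the horoball localization of
\citet[Proposition~8]{CriscitielloKim2025}. Analyzing it through
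\eqref{eq:comparison} allows variable curvature and any target radius.

\begin{lemma}[Localization]
\label{lem:localize}
Let \(f\in\Fh\) and \(0<\rho\le1/4\). A point \(\bar x\) with
\(d(\bar x,\xs)\le\rho\) can be found with \(O(\log(1+R)+\rho^{-2})\) queries in
\(\Ball(\xs,R)\).
\end{lemma}

\begin{proof}
Suppose that \(\cosh d(y,\xs)\le1+q\le\cosh R\), and let \(\gamma\) be the ray
that defines \(b_y\). By \eqref{eq:h}, \(b_y(\xs)\le0\). Apply
\eqref{eq:comparison} to \(w=\cosh d(\cdot,\xs)\) along \(\gamma\), and let
\(D\to\infty\). This gives
\[
 \cosh d(\gamma(s),\xs)\le(1+q)e^{-s}+e^{b_y(\xs)}\sinh s
 \le(q+\tfrac12)e^{-s}+\tfrac12e^s .
\]
For \(e^{2s}=1+2q\), the right side equals \(\sqrt{1+2q}\). Iterating from \(o\)
and \(q_0=\cosh R-1\) gives decreasing bounds with
\(q_k=q_{k+1}+q_{k+1}^2/2\). Since \(q_{k+1}/2\le(q_k/2)^{1/2}\), we reach
\(q_k\le4\) in \(O(\log(1+R))\) steps. From then on,
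\(1/q_{k+1}-1/q_k=1/(2+q_{k+1})\ge1/6\). The squared distance to \(\xs\) is at
most \(2q_k\), which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:localize} and then Proposition~\ref{prop:restart}.
Assumption (A1) holds by \eqref{eq:normal}. To verify (A2), note that
\(\delta(x)\ge\frac\mu2d(x,\xs)^2\) gives
\begin{equation}
\label{eq:diam}
 D_\Delta\le\min\{\sqrt{8\Delta/\mu},\,4\rho\}.
\end{equation}
For \(p=2\), take \(\rho=1/4\). Since \(\Lambda_\Delta\le1\), (A2) holds with
\(N=O(\mu^{-1/2})\).

Let \(p\ge3\). For each \(x\in S_\Delta\) there is \(y\in S_\Delta\) with
\(d(x,y)\ge D_\Delta/2\). Theorem~\ref{thm:hessian} therefore gives
\(\Lambda_\Delta D_\Delta\le C\sqrt\Delta\). With \eqref{eq:diam},
\begin{equation}
\label{eq:effective}
 \Lambda_\Delta D_\Delta^2\le C\Delta\min\{\mu^{-1/2},\,\rho\Delta^{-1/2}\}.
\end{equation}
For \(\rho=1/4\), (A2) holds with \(N=O(\mu^{-1/4})\). For
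\(\rho=\min\{1/4,\eps^{1/10}\}\), it holds with \(N=O(1+\eps^{-1/5})\), and
\(\rho^{-2}\) has the same order. Use the better choice, and recall that
\(1/\mu=C_pK_p\) and \(1/\eps=C_pE_p\). When \(\mu>0\), \eqref{eq:nonempty}
absorbs the term \(\log(1+R)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sd}]
Take \(\rho=1/4\) and \(\Delta=\delta(x)>0\). Strong convexity gives
\(x\in S_\Delta\), and convexity gives \(\norm{\grad f(x)}\ge\Delta/D_\Delta\).
By Lemma~\ref{lem:descent} and \eqref{eq:effective}, the step size
\(1/\Lambda_\Delta\) decreases \(f\) by at least
\(\Delta^2/(2\Lambda_\Delta D_\Delta^2)\ge c\sqrt\mu\,\Delta\).
\end{proof}

\section{Lower bounds on hyperbolic space}
\label{sec:lower}

This section proves Theorem~\ref{thm:lower} and Theorem~\ref{thm:g}(a). We now
scale the objective so that \(\mu=1\). Then \(L_p=K_p\) and \(\eps=K_p/E_p\).

\subsection{The hard instances}

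Put \(r=d(o,\cdot)\), and let \(u:\Hyp^n\to\R^n\) be the spatial coordinates of
the hyperboloid model centered at \(o\). This map is a diffeomorphism with
\(\norm u=\sinh r\). For tangent vectors \(w,w'\),
\begin{equation}
\label{eq:coords}
 \norm w\le\norm{\mathrm du[w]}\le\cosh r\,\norm w,\qquad
 \nabla^2u[w,w']=\inner{w}{w'}\,u,\qquad
 \nabla^2\cosh r=\cosh r\,\Id .
\end{equation}
In particular, every covariant derivative of \(u\) or of \(\cosh r\) has norm at
most \(\cosh r\).

Fix a smooth function \(\chi\) that equals \(1\) on \([0,1/8]\) and \(0\) on
\([1/4,\infty)\). For \(m\in\{3,4\}\) and \(M\ge1\), put
\[
 \psi_m(r)=\int_0^r\tanh^{m-1}s\,\mathrm ds,\qquad
 \phi(r)=r^2+M\psi_m(r),\qquad \tau=M^{-1/(m-2)} .
\]
For a symmetric matrix \(A\), define
\begin{equation}
\label{eq:instance}
 f_A=\phi(r)+\chi(r)\Bigl(\frac\Gamma2u^\top Au-\tau u_1\Bigr).
\end{equation}
The radial term is known to the method. It supplies the convexity that the
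quadratic term lacks, but adds only \(O(1)\) to the Hessian within distance
\(\tau\) of \(o\). With a small absolute constant \(c_0\), we use three settings:
\begin{center}
\begin{tabular}{@{}llll@{}}
(H2) & \(h\)-convex, \(p=2\): & \(m=3\), & \(\Gamma=c_0/\tau=c_0M\);\\
(H3) & \(h\)-convex, \(p\ge3\): & \(m=4\), & \(\Gamma=c_0/\tau=c_0\sqrt M\);\\
(G) & \(g\)-convex, \(p\ge2\): & \(m=4\), & \(\Gamma=c_0M\).
\end{tabular}
\end{center}

Since \(h\)-convexity is not preserved under sums, we verify it through a
second-order criterion.

\begin{lemma}[Criterion for strong \(h\)-convexity]
\label{lem:criterion}
Let \(f\in C^2(\Hyp^n)\), with \(f-r^2\) bounded below. Put
\(a=\norm{\grad f(x)}\). Let \(B_x\) be the operator that equals \(1\) along
\(\grad f(x)\) and \(a\coth a\) on its orthogonal complement, with \(B_x=\Id\) if
\(a=0\). If \(\nabla^2f(x)\succ B_x\) for every \(x\), then \(f\) is
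\(1\)-strongly \(h\)-convex on \(\Hyp^n\).
\end{lemma}

\begin{proof}
Fix \(y\), and put \(z=\Exp_y(-\grad f(y))\) and \(F=f-\frac12d(\cdot,z)^2\). The
function \(F\) is coercive, and \(y\) is a critical point. At any critical point
\(x\) we have \(\grad f(x)=-\Log_xz\), so the Hessian of \(\frac12d(\cdot,z)^2\)
at \(x\) is \(B_x\). Thus every critical point of \(F\) is a strict local
minimum. By the finite-dimensional mountain pass theorem, a coercive \(C^1\)
function on \(\R^n\) with two strict local minima has a critical point that is
not a local minimum \citep[Chapter~II, Theorem~1.1]{Struwe2008}. So \(y\) is the
only critical point of \(F\), and is its global minimizer. This is
\eqref{eq:strong-h} with \(\mu=1\).
\end{proof}

\begin{lemma}[Properties of the instances]
\label{lem:instance}
There are absolute constants \(c_0\le1\) and \(M_0\) such that, for \(M\ge M_0\),
we have \(\Gamma\ge2\), \(\tau\le1/16\), and the following statements for every
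\(0\preceq A\preceq5I\).
\begin{enumerate}
\item[(a)] The function \(f_A\) is \(1\)-strongly \(g\)-convex on \(\Hyp^n\). In
settings (H2) and (H3), it is \(1\)-strongly \(h\)-convex.
\item[(b)] For every \(s>0\), \(\nabla^pf_A\) is \(C_p(M+s)\)-Lipschitz on
\(\Ball(o,s)\).
\item[(c)] The minimizer satisfies \(d(o,\xs)\le\tau\) and
\(u(\xs)=\tau(\Gamma A+\omega I)^{-1}\mathbf e_1\) for some \(\omega\in[1,3]\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(P=f_A-\phi(r)\), and take \(M_0\) large enough that \(\Gamma\ge2\). The
cutoff is a smooth function of \(\norm u^2\). The chain rule and
\eqref{eq:coords} give \(\norm{\nabla^jP}\le C_j\Gamma\), independently of \(n\).
On \(r\le1/8\), for a unit vector \(w\),
\[
 \nabla^2P[w,w]=\Gamma\,\mathrm du[w]^\top A\,\mathrm du[w]
 +\Gamma u^\top Au-\tau u_1\ge-\tau,
\]
and \(\norm{\grad P}\le(5\Gamma\sinh r+\tau)\cosh r\). Hence there is an absolute
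\(C_0\ge1\) such that, on \(r\le1/4\),
\begin{equation}
\label{eq:perturb}
 \nabla^2P\succeq-C_0(\Gamma r^2+\tau)\,\Id,\qquad
 \norm{\grad P}\le C_0(\Gamma r+\tau).
\end{equation}
Set \(c_0=1/(16C_0)\), and enlarge \(M_0\) so that \(\tau\le c_0\).

(a) The Hessian of \(\phi(r)\) has the radial eigenvalue \(\phi''\) and the
tangential eigenvalue \(\phi'\coth r\). Both are at least \(2\) everywhere. On
\(r\le1/4\), both are at least \(2+M\tanh^{m-2}r\), while
\(\phi'\le\frac12+\frac14M\tanh^{m-2}r\) and \(\tanh r\ge r/2\). Thus
\begin{equation}
\label{eq:margin}
 \lambda_{\min}\bigl(\nabla^2\phi(r)\bigr)-\phi'(r)
 \ge\tfrac32+\tfrac18Mr^{m-2}\qquad(r\le1/4).
\end{equation}
In setting (G), \eqref{eq:perturb} and \eqref{eq:margin} give
\(\nabla^2f_A\succeq\Id\), as required.

In the other two settings, put \(s=r/\tau\). Then \(Mr^{m-2}=s^{m-2}\),
\(\Gamma r=c_0s\), and \(s\le1+s^{m-2}\). On \(r\le1/4\) we obtain
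\[
 \lambda_{\min}(\nabla^2f_A)-\norm{\grad f_A}
 \ge\frac32+\frac{s^{m-2}}8-\frac s8-\frac18\ge\frac54 .
\]
Since \(a\coth a\le1+a\), the condition of Lemma~\ref{lem:criterion} holds there.
On \(r>1/4\) we have \(f_A=\phi(r)\). The gradient is radial with norm
\(a=\phi'(r)>r\), so the condition follows from \(\phi''>1\) and
\(a\coth r>a\coth a\). Hence \(f_A\) is \(1\)-strongly \(h\)-convex.

(b) For a function \(\Psi(\cosh r)\), the chain rule and \eqref{eq:coords} give
\[
 \norm{\nabla^{p+1}\Psi(\cosh r)}\le C_p\max_{1\le i\le p+1}t^i\abs{\Psi^{(i)}(t)},
 \qquad t=\cosh r .
\]
For \(r^2\), we have \(\Psi=\arcosh^2\), which is smooth on \([1,\infty)\), and
the bound is \(C_p(1+r)\). For \(\psi_4\), we have
\(\Psi(t)=\log t+(t^{-2}-1)/2\), and the bound is \(C_p\). For
\(\psi_3=r-\tanh r\), which is used only when \(p=2\), we have
\(\Psi(t)=\arcosh t-\sqrt{1-t^{-2}}\), and the bound is \(C\) on \(r\ge1\). On
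\(r\le1\), the function \(\psi_3\) is \(\norm u^3\) times a smooth function of
\(\norm u^2\). It is therefore \(C^2\), with third derivative bounded by an
absolute constant away from \(o\). Add the bound for \(P\), use \(\Gamma\le M\),
and integrate along geodesics.

(c) Since \(\norm{\grad f_A(o)}=\tau\), part (a) gives \(0<d(o,\xs)\le\tau\).
Near \(\xs\) the cutoff equals \(1\). Stationarity in the coordinates \(u\) reads
\((\Gamma A+\omega I)u=\tau\mathbf e_1\), where
\(\omega=\phi'(r)/(\sinh r\cosh r)\). For \(r\le\tau\), the numerator lies in
\([2r,3r]\) and the denominator in \([r,2r]\).
\end{proof}

These instances also show that Theorem~\ref{thm:hessian} is sharp. Parts (a) and
(b) hold, with the same proof, if the linear term in \eqref{eq:instance} is
deleted. The minimizer is then \(o\), with Hessian \(2I+\Gamma A\). For
\(A=\mathbf e_1\mathbf e_1^\top\), its condition number has order \(\sqrt M\) in
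setting (H3). It has order \(M\) in settings (H2) and (G), so the theorem fails
for \(p=2\) and fails under \(g\)-convexity. In all three settings
\(\phi''(1/2)\) has order \(M\). Thus the bound \(L_1/\mu=O_p(K_p)\) cannot be
improved on a ball of radius \(1/\kappa\).

\subsection{A family of shifted linear systems}

A first-order query to \(f_A\) can be answered with one product by \(A\).
Randomized lower bounds for a single positive definite system are known
\citep[Theorem~1.3]{Derezinski2026}. Here the shift \(\omega\) depends on \(A\),
so we need a bound that holds for all shifts at once. Let \(G\) be an
\(n\times n\) matrix from the Gaussian orthogonal ensemble (GOE), with
off-diagonal variance \(1/n\).

\begin{lemma}[Simultaneous lower bound]
\label{lem:goe}
Fix \(\Gamma\ge2\) and an integer \(T\ge0\). Let \(n\) be sufficiently large in
terms of \(\Gamma\) and \(T\). Suppose that a deterministic algorithm computes
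\(T\) adaptively chosen products by \(G\) and outputs \(\widehat u\). With
probability at least \(3/4\), we have \(\norm G\le2+1/\Gamma\) and
\[
 \norm{\widehat u-y}\ge\tfrac12e^{-2(T+1)/\sqrt\Gamma}\norm y
\]
for every \(z\in\mathcal I=[2+2/\Gamma,\,2+4/\Gamma]\) and every multiple \(y\)
of \((zI-G)^{-1}\mathbf e_1\).
\end{lemma}

\begin{proof}
We may assume that the queries \(v_1,\dots,v_T\) are orthonormal. Choose a
further orthonormal vector \(v_{T+1}\), determined by the replies, so that
\(\widehat u\in\operatorname{span}(v_1,\dots,v_{T+1})\). Let \(P_t\) project onto
\(\{v_1,\dots,v_t\}^\perp\), and let \(G_t\) be the compression of \(G\) to that
space. Given the first \(t\) replies, \(G_t\) is a GOE matrix of size \(n-t\)
with the same entry variances. This follows by induction from orthogonal
invariance: in a basis starting with \(v_{t+1}\), the next reply reveals only the
first row and column of \(G_t\).

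Below, \(o(1)\) denotes a term that tends to zero in probability as
\(n\to\infty\), uniformly over algorithms and over \(z\in\mathcal I\). We use two
classical facts: \(\norm G=2+o(1)\), and the spectral distribution converges to
the semicircle law \(\nu\) on \([-2,2]\) \citep[Chapter~2]{AGZ2010}. We work on
the event \(\norm G\le2+1/\Gamma\). Writing \(z=\theta+1/\theta\) with
\(0<\theta<1\), one has
\[
 \int\frac{\nu(\mathrm d\lambda)}{z-\lambda}=\theta,\qquad
 \int\frac{\nu(\mathrm d\lambda)}{(z-\lambda)^2}=\frac{\theta^2}{1-\theta^2}.
\]
Fix \(0\le t\le T\). The subspace
\(V_t=\operatorname{span}(v_{t+1},P_t\mathbf e_1,P_tGv_1,\dots,P_tGv_t)\) has
dimension at most \(T+2\) and is determined by the first \(t\) replies. The
eigenbasis of \(G_t\) is conditionally Haar distributed. So for each fixed \(k\),
the compression of \(G_t^k\) to \(V_t\) is within \(o(1)\) of
\(\int\lambda^k\nu(\mathrm d\lambda)\) times the identity. The Neumann series of
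\(\mathcal R=(zI-G_t)^{-1}\) and of \(\mathcal R^2\) converge uniformly on
\(\mathcal I\). Hence, uniformly over \(\xi\in V_t\),
\begin{equation}
\label{eq:isotropic}
 \abs{\inner{v_{t+1}}{\mathcal R\xi}}\le(\theta+o(1))\norm\xi,\qquad
 \norm{\mathcal R\xi}^2=\Bigl(\frac{\theta^2}{1-\theta^2}+o(1)\Bigr)\norm\xi^2 .
\end{equation}

Now let \((zI-G)y=a\mathbf e_1\). Applying \(P_t\) shows that
\(P_ty=\mathcal R\xi\), where \(\xi=aP_t\mathbf e_1+P_tG(I-P_t)y\in V_t\). By
\eqref{eq:isotropic},
\[
 \norm{P_{t+1}y}^2=\norm{P_ty}^2-\inner{v_{t+1}}{P_ty}^2
 \ge(\theta^2-o(1))\norm{P_ty}^2 .
\]
Therefore
\(\norm{\widehat u-y}\ge\norm{P_{T+1}y}\ge(\theta^{T+1}-o(1))\norm y\). Finally,
\(z\ge2+\log^2\theta\) gives \(\theta\ge e^{-2/\sqrt\Gamma}\).
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Theorem~\ref{thm:g}(a)]
Let \(C_p'\ge1\) be the constant in Lemma~\ref{lem:instance}(b), and take
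\(M=K_p/(2C_p')\). If the constant in \(K_p\ge C_pR\) is large enough, then
\(M\ge\max\{M_0,(\beta_p+10)R\}\). Both working balls lie in
\(\Ball(o,(\beta_p+10)R)\). By Lemma~\ref{lem:instance}, \(f_A\) belongs to the
relevant class whenever \(0\preceq A\preceq5I\).

Put \(A=(2+1/\Gamma)I-G\). On the event \(\norm G\le2+1/\Gamma\), this matrix
satisfies \(0\preceq A\preceq5I\). By Lemma~\ref{lem:instance}(c), \(u(\xs)\) is
then a multiple of \((zI-G)^{-1}\mathbf e_1\) with
\(z=2+(1+\omega)/\Gamma\in\mathcal I\), and
\[
 \norm{u(\xs)}\ge\frac{\tau}{5\Gamma+3}\ge\frac1{8K_p^2}.
\]

Suppose that a method uses at most \(T\) queries, where
\(T+1<\frac1{48}\sqrt\Gamma\log E_p\). Its query at \(x\) can be answered from
the product \(Gu(x)\). Let \(\widehat x\) be its output, defined arbitrarily when
the instance is outside the class. Apply Lemma~\ref{lem:goe} for each value of
the random seed, with \(\widehat u=u(\widehat x)\). Its conclusion holds with
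probability at least \(3/4\). With probability at least \(3/8\), we have
\(\norm G\le2+1/\Gamma\) and \(\widehat x\) is an \(\eps\)-solution. The two
events therefore intersect.

On their intersection, strong convexity gives
\(d(\widehat x,\xs)\le\sqrt{2\eps}\le1/2\). The map \(u\) is \(2\)-Lipschitz on
\(\Ball(o,1)\), so
\[
 2\sqrt{2\eps}\ge\norm{\widehat u-u(\xs)}
 \ge\frac{e^{-2(T+1)/\sqrt\Gamma}}{16K_p^2}.
\]
Using \(\eps=K_p/E_p\), \(E_p\ge K_p^6\), and \(K_p\ge2048^2\), we get
\[
 \frac{4(T+1)}{\sqrt\Gamma}\ge\log\frac{E_p}{2048K_p^5}\ge\frac1{12}\log E_p ,
\]
a contradiction. Hence \(T=\Omega(\sqrt\Gamma\log E_p)\). It remains to note that
\(\Gamma\asymp_pK_p^{1/2}\) in setting (H3), and \(\Gamma\asymp_pK_p\) in
settings (H2) and (G).
\end{proof}

\section{Geodesically convex upper bound}
\label{sec:g-upper}

On hyperbolic space, a strongly \(g\)-convex function is \(h\)-convex on a small
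ball around its minimizer. We reach that ball by gradient descent and then apply
Section~\ref{sec:epoch}.

\begin{proof}[Proof of Theorem~\ref{thm:g}(b)]
Since \(R\ge r_p\), Proposition~\ref{prop:rigid} applies at every point of
\(\Ball(\xs,R)\subseteq\Ball(o,2R)\). After dividing \(f\) by \(C_pL_p\), we have
\(\norm{\grad f}\le1\) and \(\mu\,\Id\preceq\nabla^2f\preceq\Id\) on this ball.
In particular \(\mu R\le1\).

Let \(s=d(x,\xs)\le R\) and \(v=\grad f(x)\). Then \(\norm v\le\min\{1,s\}\) and
\(\inner{-v}{\Log_x\xs}\ge\mu s^2\). For \(x^+=\Exp_x(-\eta v)\), the
trigonometric inequality of \citet[Lemma~5]{ZhangSra2016} states that
\[
 d(x^+,\xs)^2\le s^2-2\eta\inner{-v}{\Log_x\xs}+(s\coth s)\,\eta^2\norm v^2 .
\]
The last term is at most \(2\eta^2s^2\). With \(\eta=\mu/2\), the right side is
at most \((1-\mu^2/2)s^2\). So \(O(\mu^{-2}\log(2/\mu))\) steps from \(o\) give a
point within \(\rho=\mu/6\) of \(\xs\).

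For \(y\in W=\Ball(\xs,2\rho)\) we have \(\norm{\grad f(y)}\le\mu\). Busemann
functions on \(\Hyp^n\) satisfy \(\nabla^2b\preceq\Id\). Hence
\(f-\norm{\grad f(y)}\,b_y\) is convex on \(W\) and has a critical point at
\(y\), which gives \eqref{eq:h} on \(W\). Thus (A1) holds. By \eqref{eq:diam},
(A2) holds with \(N=O(\mu^{-1/2})\). Proposition~\ref{prop:restart} completes the
proof, since \(1/\mu=C_pK_p\).
\end{proof}

\section{Discussion}
\label{sec:discussion}

Negative curvature acts twice in these results. Through the Ricci identity, it
removes the polynomials on which the Euclidean constant \(L_p\) vanishes. This
helps both classes and gives the exponent \(1/2\). Through the curvature of
horospheres, it also ties the smallest Hessian eigenvalue of an \(h\)-convex
function to the largest. This second effect needs two derivatives of the Hessian,
which explains the threshold \(p=3\). It does not strengthen for larger \(p\),
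because a smooth quartic term already restores \(h\)-convexity in
\eqref{eq:instance}.

The separation between the two classes is different from the one in
\citet{Han2026}. That separation concerns \(\kappa R\to\infty\) and rests on the
volume growth of large balls. Ours holds at constant \(\kappa R\) and concerns
the cost of each further digit of accuracy. It may seem to conflict with
Section~\ref{sec:g-upper}, where a strongly \(g\)-convex function turns out to be
\(h\)-convex near its minimizer. The ball obtained there has radius of order
\(1/(\kappa K_p)\). The proof of Lemma~\ref{lem:pointwise} must look out to a
distance of at least order \(1/(\kappa K_p^{1/2})\) to exclude a badly
conditioned Hessian.

Some questions are left open. Our lower bounds assume high dimension and
\(E_p\ge K_p^6\), and we do not claim that the exponent \(1/5\) for \(\mu=0\) is
optimal. We also assume \(\kappa R\ge1\), so the transition to the Euclidean
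behavior as \(\kappa R\to0\) is not described. Finally, it would be interesting
to determine the complexity for oracles of order \(q\) with \(2\le q<p\), and to
find the form of Theorem~\ref{thm:hessian} on spaces that contain flats, such as
the positive definite matrices.

\appendix
\section{Related work}
\label{app:related}

\paragraph{Smoothness above the order of the oracle.}
In Euclidean space, higher-order smoothness is known to help gradient methods
find stationary points of nonconvex functions \citep{Carmon2017}. Lower bounds
for that problem appear in \citet{Carmon2021} and \citet{Zhou2026}. For convex
functions, \citet{Nesterov2021} shows that a second-order method can exploit a
Lipschitz third derivative. That work uses convexity to bound the third
derivative by the second and fourth, as does Lemma~\ref{lem:glaeser}. The rule of
halving and doubling a step parameter goes back at least to
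\citet{Nesterov2013}.

\paragraph{Curvature and smoothness.}
The first-order counterpart of \eqref{eq:nonempty} is the bound
\(L_1/\mu=\Omega(\kappa R)\) for strongly \(g\)-convex functions on hyperbolic
balls \citep{HamiltonMoitra2021,CriscitielloBoumal2022}. The asymmetry of
\(\nabla^3f\) expressed by the Ricci identity is familiar from the theory of
self-concordance on manifolds \citep{Hirai2023}. Proposition~\ref{prop:rigid}
combines that identity with a standard interpolation argument.
\citet{GutmanLobo2026} study Riemannian methods of arbitrary order for nonconvex
problems.

\paragraph{Geodesically convex optimization.}
Global first-order rates on Hadamard manifolds are given by
\citet{ZhangSra2016}, and accelerated rates by
\citet{MartinezRubioPokutta2023}, among others. \citet{Criscitiello2026} and
\citet{Wu2026} determine the curvature dependence of the deterministic complexity
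for Lipschitz objectives on hyperbolic space. These works do not assume
higher-order smoothness.

\paragraph{Horospherical convexity.}
\citet{Lewis2024} brought horoballs into the analysis of subgradient methods.
Horospherically convex functions were introduced independently by
\citet{CriscitielloKim2025} and, as Busemann subdifferentiable functions, by
\citet{Goodwin2024}. The long-segment case of Theorem~\ref{thm:hessian} uses the
classical principle that an \(h\)-convex set cannot be long and thin; see
\citet{BorisenkoMiquel1999}.

\paragraph{Matrix--vector lower bounds.}
The unexplored part of a GOE or Wishart matrix is again a random matrix of the
same type. This observation underlies the lower bounds of
\citet{Simchowitz2018} and \citet{Braverman2020}. \citet{Derezinski2026} obtain
the optimal randomized dependence on condition number and accuracy for linear
systems. Lemma~\ref{lem:goe} is a variant of these results, included because we
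need uniformity in the shift.

\end{document}
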